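# The Price of One Pass: SGD versus Ridge Regression on Categorical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

On least squares problems with one-hot inputs, tuned one-pass stochastic gradient descent (SGD) is known to match tuned ridge regression at the same sample size, with no condition on the spectrum. A one-hot input encodes a single categorical feature. We determine what becomes of this guarantee when the model has an intercept or several categorical features. Suppose that ridge regression attains excess risk $\delta\sigma^2$ from $N$ samples, where $\sigma^2$ is the noise variance, the signal-to-noise ratio is of constant order, and $\log N/N\lesssim\delta\le 1/\log N$. To come within a constant factor of this risk, SGD needs in the worst case: (1) $\tilde\Theta(N/\delta)$ samples with one feature and an intercept; (2) $\tilde\Theta(\min\{N^3\delta^{1/2},N^5\delta^3\})$ samples with two features; (3) $\exp(\Theta(N\delta))$ samples with three or more. The upper bounds hold for every instance, whatever its dimension and spectrum. The lower bounds in (2) and (3) survive arbitrary stepsize schedules, momentum, averaging, and preconditioning by any function of the true covariance.

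## 1 Introduction

One way to measure the implicit regularization of SGD is to count how many samples it needs to match optimally tuned ridge regression, instance by instance. Zou et al. [1] studied this *sample inflation* for two input distributions. For Gaussian inputs, their bound involves a spectral quantity that can be arbitrarily large. For one-hot inputs, no such quantity appears: SGD with $N$ samples is always within a constant factor of ridge regression with $N$ samples.

The one-hot result is appealing because sparse categorical data are a common use of one-pass SGD. However, it describes a model with one categorical feature and no intercept. Models in use have an intercept, and usually several features, such as a user and an item, or a worker and a firm. Their inputs are still binary, sparse and of constant norm, but they are no longer orthogonal. We therefore ask:

> *How does the sample inflation of SGD over ridge regression depend on the number of categorical features?*

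It is not obvious that the answer is finite, since these problems can have arbitrarily large dimension and condition number.

**Our Contributions.** Suppose ridge regression has excess risk at most $\delta\sigma^2$ with $N$ samples. For a signal-to-noise ratio of constant order, the table gives the number of samples that SGD needs to match it on every instance. Logarithmic factors are omitted.

| Input | Samples needed at level $\delta$ | Worst case over $\delta$ |
|---|---|---|
| one feature [1] | $O(N)$ | $O(N)$ |
| one feature and an intercept | $N/\delta$ | $N^2$ |
| two features | $\min\{N^3\delta^{1/2},\,N^5\delta^3\}$ | $N^3$ |
| three or more features | $\exp(\Theta(N\delta))$ | $\exp(\tilde\Theta(N))$ |

Each of the last three rows consists of two results.

- For every instance and every ridge parameter $\lambda\ge0$, plain SGD with a tuned constant stepsize and this many samples has excess risk at most $2\delta\sigma^2$.
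- There are instances on which this many samples are necessary. With two or more features, this holds for a wide class of one-pass methods, even when they are tuned with full knowledge of the instance.

The known sharp lower bounds for ridge regression with small $\lambda$ require independent or orthogonal coordinates, so they do not apply here. We instead deduce regularity of the true parameter from the fact that ridge regression succeeds. For two features, the main step is a Poincaré inequality for a graph sampled from an arbitrary edge distribution. For three features, it is the construction of an exponentially ill-conditioned design that becomes polynomially conditioned when any row is removed.

**Notation.** We write $\|v\|_H^2=v^\top Hv$. For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm and $(\cdot)^+$ the pseudoinverse. Constants $c,C>0$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on the number $s$ of nonzero input coordinates unless a subscript says otherwise.

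## 2 Related Work

Instance-wise comparisons with ridge regression go back to Dhillon et al. [2] for fixed designs. Our setting is that of Zou et al. [1].

**SGD vs. Ridge Regression.** Su et al. [3] close the Gaussian gap in [1] with the preconditioner $(\beta H+I)^{-1}$, where $H$ is the covariance. They assume a fourth-moment condition whose constant is unbounded over categorical distributions. Kahalé [4] allows general distributions, including ours. He shows that SGD with an initial phase of weight decay is within a factor $\log^2N$ of ridge regression, provided that $\lambda\gtrsim1$ in our normalization. Our lower bounds for several features cover both algorithms, so neither guarantee extends to all bounded designs and all $\lambda$. For inputs with independent sub-Gaussian components, Wu et al. [5] show that full-batch gradient descent dominates ridge regression and is incomparable with SGD. Polynomial gains from multiple passes appear in [6].

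**Excess Risk Bounds for SGD.** We use the martingale expansion of Polyak and Juditsky [7] and the standard regret inequality. The effective dimension in our bound is that of Zou et al. [8].

**Categorical Designs.** Regression on two categorical features is regression on a graph. Jochmans and Weidner [9] relate its accuracy to the connectivity of a fixed graph. Noiseless SGD on such data is randomized gossip [10, 11], whose cubic relaxation time on a cycle is classical and underlies Theorem 5.2. Our treatment of vertices seen once follows the Good–Turing idea [12]. Very ill-conditioned binary matrices are known [13], as is the encoding of linear equations in three-way tables [14]. We need the further property that the ill-conditioning disappears when any row is deleted.

## 3 Problem Setup and Preliminaries

An input $x\in\{0,1\}^d$ is *$s$-hot* if it has exactly $s$ ones. A distribution has *$s$ categorical features* if the coordinates split into $s$ blocks and every input has exactly one 1 in each block. The coordinates of a block are the *levels* of that feature. The dimension $d$ is finite but arbitrary.

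The response is $y=\langle x,w^*\rangle+\xi$, where $\xi$ is independent of $x$, with mean zero and variance $\sigma^2>0$. Let $H=\mathbb E[xx^\top]$, which may be singular. We measure excess risk and signal strength in units of the noise:
$$\mathrm{Risk}(\hat w)=\frac{\mathbb E\|\hat w-w^*\|_H^2}{\sigma^2},\qquad R^2=\frac{\|w^*\|_H^2}{\sigma^2}.$$
As in [1], we consider ridge solutions that are *generalizable*, meaning $\mathrm{Risk}\le1$.

**Constant-Stepsize SGD with Tail-Averaging.** Given an even number $M$ of independent samples, set $w_0=0$ and
$$w_t=w_{t-1}+\gamma\,(y_t-\langle x_t,w_{t-1}\rangle)\,x_t,\qquad w_{\rm sgd}(M;\gamma)=\frac2M\sum_{t=M/2}^{M-1}w_t .$$

**Ridge Regression.** Given $N\ge2$ samples $(X,\mathbf y)$ and $\lambda\ge0$, set
$$w_{\rm ridge}(N;\lambda)=A_\lambda\mathbf y,\qquad A_\lambda=(X^\top X+\lambda I)^+X^\top .$$
For $\lambda=0$ this is the minimum-norm least squares solution.

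**Spectral One-Pass Methods.** Two of our lower bounds hold for the following larger class.

**Definition 3.1.** A *spectral one-pass method* with $M$ samples sets $w_0=0$, computes
$$w_t=\sum_{j\le t}f_{t,j}(H)\,(y_j-\langle x_j,w_{j-1}\rangle)\,x_j,\qquad t=1,\dots,M,$$
and outputs $w_M$. The real functions $f_{t,j}$ may depend on the whole instance, including $w^*$, but not on the sample.

The class contains $w_{\rm sgd}$. It allows any stepsize schedule, momentum, minibatching, weight decay and averaging. It also allows any preconditioner that is a function of $H$, such as $H^+$.

## 4 Warm-Up: One-Hot Least Squares Problems with an Intercept

Here $x=e_0+e_i$, where the level $i\ge1$ has an arbitrary distribution.

**Theorem 4.1 (Instance-wise comparison, intercept).** *Consider any such instance and any $\lambda\ge0$ with $\mathrm{Risk}(w_{\rm ridge}(N;\lambda))\le\delta\le1$. There is a stepsize $\gamma$ with $\mathrm{Risk}(w_{\rm sgd}(M;\gamma))\le2\delta$, provided that*
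$$M\ge C(1+R^2)\min\{N/\delta,\;N^2\}.$$

The extra factor $1/\delta$, which is absent without the intercept, cannot be removed.

**Theorem 4.2 (Worst-case comparison, intercept).** *For all large $N$ there is such an instance with $R=1$ and $\mathrm{Risk}(w_{\rm ridge}(N;0))\lesssim\log N/N$ on which, for every even $M\le N^2$ and every $\gamma\in(0,1]$,*
$$\mathrm{Risk}(w_{\rm sgd}(M;\gamma))\gtrsim\min\Big\{1,\ \frac{N}{M\log^3N}\Big\}.$$

The range $\gamma\le1$ is the whole stable range $\gamma\|x\|^2\le2$. On this instance, SGD needs $\Omega(N^2/\log^4N)$ samples to match ridge regression.

**Remark 4.3.** Zou et al. [1] found one-hot instances on which ridge regression needs nearly quadratically more samples than SGD. With an intercept, an equally large gap can occur in the other direction.

## 5 Multi-Hot Least Squares Problems

We begin with two features.

**Theorem 5.1 (Instance-wise comparison, two-hot data).** *Consider any two-hot instance and any $\lambda\ge0$ with $\mathrm{Risk}(w_{\rm ridge}(N;\lambda))\le\delta\le1$. There is a stepsize $\gamma$ with $\mathrm{Risk}(w_{\rm sgd}(M;\gamma))\le2\delta$, provided that*
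$$M\ge C(1+R^2)\min\{N^3\delta^{1/2},\;N^5\delta^3\}.$$

In particular, $C(1+R^2)N^3$ samples always suffice. The next theorem shows that both terms of the minimum are sharp.

**Theorem 5.2 (Worst-case comparison, two-hot data).** *Fix $K\ge1$. Let $N$ be large enough in terms of $K$, and let $C\log N/N\le\delta\le1/\log N$. There is an instance with two categorical features, $R=1$ and $\mathrm{Risk}(w_{\rm ridge}(N;0))\le\delta$, on which every spectral one-pass method has risk at least $K\delta$ whenever*
$$M\le c_K\min\Big\{\frac{N^3\delta^{1/2}}{\log N},\ \frac{N^5\delta^3}{\log^2N}\Big\}.$$

For $\delta=N^{-a}$ with $0<a<1$, the exact exponent of $N$ is therefore $\min\{3-a/2,\,5-3a\}$. It falls from $3$ to $2$, with a kink at $a=4/5$. Plain SGD attains it, so momentum and spectral preconditioning do not improve the worst-case exponent.

With a third feature, the inflation stays finite but is no longer polynomial.

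**Theorem 5.3 (Instance-wise comparison, $s$-hot data).** *Consider any $s$-hot instance and any $\lambda\ge0$ with $\mathrm{Risk}(w_{\rm ridge}(N;\lambda))\le\delta\le1$. There is a stepsize $\gamma$ with $\mathrm{Risk}(w_{\rm sgd}(M;\gamma))\le2\delta$, provided that*
$$M\ge C(1+R^2)\,N^4e^{CN\delta}.$$

**Theorem 5.4 (Worst-case comparison, $s$-hot data).** *Fix $s\ge3$. Let $N$ be large and let $C\log N/N\le\delta\le1/\log N$. There is an instance with $s$ categorical features, $R=1$ and $\mathrm{Risk}(w_{\rm ridge}(N;0))\le\delta$, on which every spectral one-pass method has risk at least $1/2$ whenever*
$$M\le e^{cN\delta}.$$

For example, ridge regression can have risk at most $N^{-1/2}$ while these methods need $e^{c\sqrt N}$ samples to go below half the risk of the zero predictor. Full-batch gradient descent from zero converges to $w_{\rm ridge}(N;0)$. Theorem 5.4 is therefore also an exponential separation between one pass and many passes.

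## 6 An Overview of the Proof

All three upper bounds follow from one lemma, proved in Appendix A.

**Lemma 6.1 (Comparison lemma).** *Consider an $s$-hot instance with $\mathrm{Risk}(w_{\rm ridge}(N;\lambda))\le\delta\le1$, and let $\chi=1+\mathbb E\|A_\lambda\|^2$. There is $\gamma\in(0,1/(2s)]$ with $\mathrm{Risk}(w_{\rm sgd}(M;\gamma))\le2\delta$, provided that*
$$M\ge C(1+R^2)\,N\min\{\chi\delta^{-3/2},\ \chi^2\delta^{-1}\}.$$
*If $N\delta<1/12$, the conclusion holds for every even $M$.*

Write the mean of an estimator that is linear in the responses as $Qw^*$. The proofs rest on three observations.

1. If $Q$ is symmetric and the estimator uses $n$ samples, its variance is at least $\mathrm{tr}(Q^2)/n$.
2. For ridge regression, $Q$ is symmetric and $Q^2\preceq N\chi H$. Hence $Q^2w^*$ satisfies a source condition, even though $Q$ need not commute with $H$.
3. For a spectral one-pass method, $Q$ is a function of $H$. Such a method must treat all directions with the same eigenvalue alike.

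**Proof Sketch of Theorems 4.1, 5.1 and 5.3.** Observation 2 controls the bias of SGD. Observation 1 bounds the effective dimension, and thus the variance of SGD. It remains to bound $\chi$. With an intercept, $\chi\le2$. In general, for $\lambda\le1$, Observation 1 shows that only $O(N\delta)$ coordinates are seen more than once, on average. For $s$-hot data, a determinant bound then gives $\chi\lesssim Ne^{CN\delta}$. For two-hot data we show $\chi\lesssim(N\delta)^2$. The difficulty is that the many coordinates seen only once can shrink the spectral gap of the sample graph. They also indicate unseen inputs at the same neighbors, on which ridge regression pays in variance.

**Proof Sketch of Theorems 5.2 and 5.4.** We build a small design whose rows are all sampled with high probability, and place part of the signal on an eigenvector with a tiny eigenvalue $\mu$. We then add many rare inputs that carry no signal and have the same eigenvalue $\mu$. Ridge regression sees few of them. By Observations 1 and 3, a spectral method must either miss the signal or fit the noise on all of them.

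**Proof Sketch of Theorem 4.2.** While the intercept is still wrong, SGD writes its error into the coordinates of the rare levels that it meets. We include rare levels at every scale of frequency. For each stepsize, one scale is too rare to be corrected later, yet frequent enough to matter.

## 7 Conclusions

The equal-sample guarantee for SGD on one-hot data depends on exact orthogonality. In the worst case, the required sample size is quadratic with an intercept, cubic with two features and exponential with three, up to logarithms. We have not determined the logarithmic factors or the optimal dependence on $R$. Our lower bounds also do not cover data-dependent stepsizes such as those of AdaGrad, and it would be interesting to know how much these help.

## A Proof of the Comparison Lemma

By rescaling, we take $\sigma=1$ in all appendices. The design $X$ takes finitely many values, so every expectation below is finite. Let $\pi_i=\mathbb P(x[i]=1)$, let $d_i$ be the number of sampled inputs that contain coordinate $i$, and let $\mu_i$ be the eigenvalues of $H$. Define
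$$k(t)=\sum_i\min\{1,t\pi_i\}^2,\qquad D(t)=\sum_i\min\{1,t\mu_i\}^2 .$$

### A.1 Excess risk bound of linear estimators

Part (c) of the next lemma is a form of the Cramér–Rao inequality for biased estimators.

**Lemma A.1.** *Let $\hat w=A\mathbf y$ use $n$ samples, where $A$ depends on the sample only through $X$. Put $Q=\mathbb E[AX]$ and $V=\mathbb E\|H^{1/2}A\|_F^2$. Then:*

*(a) $\mathrm{Risk}(\hat w)\ge\|(I-Q)w^*\|_H^2+V$;*

*(b) $\|Qz\|^2\le n\,\mathbb E\|A\|^2\,\|z\|_H^2$ and $\|Qz\|_H^2\le nV\|z\|_H^2$ for all $z$;*

*(c) if $Q$ is symmetric, then $\mathrm{tr}(Q^2)\le nV$.*

*Proof.* The risk equals $\mathbb E\|(I-AX)w^*\|_H^2+V$, so (a) is Jensen's inequality. Part (b) follows from Cauchy–Schwarz and $\mathbb E\|Xz\|^2=n\|z\|_H^2$.

For (c), note that $Q$ vanishes on $\ker H$ by (b). Let $\varphi_i$ be orthonormal eigenvectors for the positive eigenvalues $\mu_i$, and put $q_{ij}=\varphi_i^\top Q\varphi_j$. Cauchy–Schwarz gives $(\varphi_i^\top Qz)^2\le n\,\mathbb E\|A^\top\varphi_i\|^2\|z\|_H^2$. Taking $z=\sum_jq_{ij}\varphi_j/\mu_j$ yields $\sum_jq_{ij}^2/\mu_j\le n\,\mathbb E\|A^\top\varphi_i\|^2$. Multiply by $\mu_i$, sum over $i$, and use $q_{ij}=q_{ji}$:
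$$nV\ge\sum_{i,j}q_{ij}^2\cdot\frac12\Big(\frac{\mu_i}{\mu_j}+\frac{\mu_j}{\mu_i}\Big)\ge\mathrm{tr}(Q^2).\qquad\square$$

### A.2 Excess risk bounds of ridge regression

**Lemma A.2.** *Suppose $\mathrm{Risk}(w_{\rm ridge}(N;\lambda))\le\delta$, and let $N_\lambda=N/(1+\lambda)$. Then $k(N_\lambda)\le4s^2N\delta$, and for all $T\ge N_\lambda$,*
$$D(T)\lesssim\min\{T,\ (T/N_\lambda)^2N\delta\}.$$

*Proof.* The matrix $P=A_\lambda X=X^\top(XX^\top+\lambda I)^+X$ is symmetric. For every $a\in\mathbb R^N$,
$$P_{ii}\ge2a^\top Xe_i-\|X^\top a\|^2-\lambda\|a\|^2 .$$
Take $a=tXe_i$. The vector $X^\top Xe_i$ is a sum of $d_i$ inputs, so $P_{ii}\ge2td_i-t^2(sd_i^2+\lambda d_i)$. With $m=N\pi_i$, we have $\mathbb Ed_i=m$ and $\mathbb Ed_i^2\le m^2+m$. The choice $t=1/(sm+s+\lambda)$ gives
$$Q_{ii}\ge\frac m{sm+s+\lambda}\ge\frac1{2s}\min\{1,N_\lambda\pi_i\}.$$
Lemma A.1 gives $\sum_iQ_{ii}^2\le\mathrm{tr}(Q^2)\le N\delta$, which proves the first claim.

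By Cauchy–Schwarz, $H\preceq s\,\mathrm{diag}(\pi)$. Hence $D(T)\le k(sT)\le(sT/N_\lambda)^2k(N_\lambda)$. Also $D(T)\le T\,\mathrm{tr}(H)=sT$. $\square$

We always have $\|A_\lambda\|\le\|X^+\|$, and $\|A_\lambda\|^2\le1/(4\lambda)$ for $\lambda>0$. Under the hypothesis of Lemma A.2 it follows that
$$\chi\le2\ \text{ if }\lambda>1,\qquad k(N)\le16s^2N\delta\ \text{ if }\lambda\le1.\tag{1}$$

The worst-case theorems need upper bounds on the ridge risk at $\lambda=0$. If input $x$ has probability $p_x$, then
$$\mathrm{Risk}(w_{\rm ridge}(N;0))=\mathbb E\|(I-X^+X)w^*\|_H^2+\sum_xp_x\,\mathbb E\,\mathrm{lev}(x),\tag{2}$$
where
$$\mathrm{lev}(x)=x^\top(X^\top X)^+x=\max\{\langle x,v\rangle^2:\ v\in\mathrm{row}(X),\ \|Xv\|\le1\}\le s\|X^+\|^2 .$$
If $x$ is sampled $n_x\ge1$ times, then $\mathrm{lev}(x)\le1/n_x\le2/(n_x+1)$. Since $\mathbb E[1/(n_x+1)]\le1/(Np_x)$,
$$p_x\,\mathbb E\big[\mathrm{lev}(x)\mathbf 1\{n_x\ge1\}\big]\le2/N.\tag{3}$$
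In all constructions we set $p=6\log N/N$. An input of probability at least $p$ is then missing from the ridge sample with probability at most $N^{-6}$.

### A.3 Excess risk bound of SGD

Write $\bar w=w_{\rm sgd}(M;\gamma)$, and define
$$\zeta_t=(H-x_tx_t^\top)(w_{t-1}-w^*),\qquad B_t=\frac{2\gamma}M\sum_{j=\max\{t,M/2\}}^{M-1}(I-\gamma H)^{j-t}.$$
Then $w_t-w^*=(I-\gamma H)(w_{t-1}-w^*)+\gamma(\xi_tx_t+\zeta_t)$. The vectors $\xi_tx_t$ and $\zeta_t$ are mutually uncorrelated martingale differences. Therefore, for every $\gamma>0$,
$$\mathrm{Risk}(\bar w)=\|\mathbb E\bar w-w^*\|_H^2+\sum_{t=1}^{M-1}\Big(\mathrm{tr}(H^2B_t^2)+\mathbb E\|B_t\zeta_t\|_H^2\Big).\tag{4}$$

**Lemma A.3.** *Let $\gamma\le1/(2s)$ and $T=\gamma M/2$. For every vector $u$,*
$$\mathrm{Risk}(\bar w)\le\|e^{-TH}w^*\|_H^2+\frac{4D(T)}M+\frac{4s\|u\|^2}M+4s\gamma\|u-w^*\|_H^2+4s^2\gamma^2 .$$

*Proof.* We have $\mathbb Ew_t-w^*=-(I-\gamma H)^tw^*$, and $0\le(1-\gamma\mu_i)^t\le e^{-T\mu_i}$ for $t\ge M/2$. This bounds the first term of (4).

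The eigenvalues $\beta_i$ of $B_t$ lie in $[0,\min\{\gamma,2/(M\mu_i)\}]$. So the trace terms sum to at most $4D(T)/M$, and $\mu_i\beta_i^2\le2\gamma/M$. Put $r_t=\mathbb E\|w_t-w^*\|_H^2$. Since $\mathbb E\|\zeta_t\|^2\le sr_{t-1}$, the remaining terms of (4) sum to at most $(2\gamma s/M)\sum_{t<M}r_t$.

Finally, $2(w-u)^\top H(w-w^*)\ge\|w-w^*\|_H^2-\|u-w^*\|_H^2$ for every $w$, so
$$\mathbb E\|w_t-u\|^2\le\mathbb E\|w_{t-1}-u\|^2-\gamma\big(r_{t-1}-\|u-w^*\|_H^2\big)+\gamma^2s(r_{t-1}+1).$$
Summing and using $\gamma s\le1/2$ gives $\frac\gamma2\sum_{t<M}r_t\le\|u\|^2+\gamma M\|u-w^*\|_H^2+\gamma^2sM$. $\square$

### A.4 Proof of Lemma 6.1

Let $Q=\mathbb E[A_\lambda X]$, $u=Qw^*$ and $r=w^*-u$. Lemma A.1 gives $\|r\|_H^2\le\delta$ and $\|u\|_H^2\le N\delta R^2$.

If $N\delta<1/12$, then $R\le\sqrt\delta+R/\sqrt{12}$, so $R^2<2\delta$. The risk of SGD tends to $R^2$ as $\gamma\to0$, which proves the last assertion.

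In general, put $\tau=2N_\lambda\chi$. Then $N\,\mathbb E\|A_\lambda\|^2\le\tau$. For $\lambda\le1$ this holds because $N\le2N_\lambda$, and for $\lambda>1$ because $\|A_\lambda\|^2\le1/(1+\lambda)$. By Lemma A.1(b) and symmetry, $Q^2\preceq\tau H$. Hence $Q=H^{1/2}F$ for some $F$ with $\|F\|\le\sqrt\tau$. Consequently, for all $z$ and all $T>0$,
$$\|Qz\|\le\sqrt\tau\|z\|_H,\qquad\|e^{-TH}z\|_H\le\frac{\|z\|}{\sqrt T},\qquad\|e^{-TH}Qz\|_H\le\frac{\sqrt\tau\,\|z\|}T .$$
Applying these bounds to the identity $w^*=r+Qr+Qu$ gives
$$\|e^{-TH}w^*\|_H\le\sqrt\delta+\sqrt{\tau\delta/T}+\tau R/T .$$

Choose $T=100\,\tau\sqrt{(1+R^2)/\delta}$ and $\gamma=2T/M$. The first term in Lemma A.3 is then at most $1.11^2\delta<1.25\,\delta$. By Lemma A.2,
$$D(T)/\delta\lesssim(1+R^2)N\min\{\chi\delta^{-3/2},\chi^2\delta^{-1}\}\le M/C .$$
Since $\chi\ge1\ge\delta$, the hypothesis also gives $M\ge C(1+R^2)\tau/(2\delta)$. Thus $\|u\|^2/M\le\tau R^2/M\le2\delta/C$ and $\gamma\le400\sqrt\delta/C$. For large $C$, we have $\gamma\le1/(2s)$, and each of the last four terms in Lemma A.3 is at most $\delta/8$. $\square$

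## B Proof of One-Hot Least Squares with an Intercept

### B.1 Proof of Theorem 4.1

A vector $z$ in the range of $X$ is constant on the samples of each level. Set the intercept to zero and give each sampled level its value in $z$. This is a preimage of $z$ of norm at most $\|z\|$. Hence $\|X^+\|\le1$ and $\chi\le2$.

Now apply Lemma 6.1. If $N\delta\ge1/12$, then $N/\delta\le12\min\{N/\delta,N^2\}$. Otherwise its last assertion applies. $\square$

### B.2 Proof of Theorem 4.2

**The instance.** Let $L=\lceil2\log_2N\rceil$. Level 1 has probability $1-2p$ and level 2 has probability $p$. The other levels are called *rare* and form $L$ classes. Class $j$ has $2^j$ levels, each of probability $\epsilon_j=2^{-j}p/L$. Set
$$w^*=b\,[\,2(e_0+e_2)-(e_0+e_1)\,],\qquad b^2=1/(10p).$$
The mean response is $0$ on level 1, $3b$ on level 2 and $b$ on rare levels. So $R=1$.

**Ridge regression.** If levels 1 and 2 are sampled, then $w^*\in\mathrm{row}(X)$. The first term of (2) is thus at most $2N^{-6}\|H\|\|w^*\|^2\lesssim N^{-5}$. Since $\mathrm{lev}(x)\le2$, inequality (3) bounds the second term by $2/N+2N^{-6}+4p$.

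**SGD.** Let $m_t=\mathbb Ew_t=(I-(I-\gamma H)^t)w^*$. The eigenvalues $a$ of $\gamma H$ lie in $[0,2]$, where $|1-(1-a)^t|\le\min\{2,ta\}$. Hence $\|m_t\|^2\le2\gamma t$. With $T_0=b^2/16=1/(160p)$, it follows that
$$\langle x,w^*-m_t\rangle\ge b/2\quad\text{for every rare input }x\text{ whenever }\gamma t\le T_0.\tag{5}$$
If $\gamma M\le T_0$, the first term of (4) is at least $pb^2/4=1/40$, and we are done.

Suppose $\gamma M>T_0$. Let $j$ be the smallest index with $\epsilon_j\le1/(2\gamma M)$. It exists because $\gamma M\le N^2$. If $j>1$, then $\epsilon_j>1/(4\gamma M)$. If $j=1$, then $\epsilon_j=1/(320LT_0)$. In both cases $\epsilon_j\ge1/(320L\gamma M)$.

Let $\Pi$ be the orthogonal projection onto the zero-sum vectors supported on class $j$. Then $H\Pi=\Pi H=\epsilon_j\Pi$ and $\Pi w^*=\Pi m_t=0$. Consider $1\le t\le T_0/(2\gamma)$. Since $t<M/2$, the matrix $B_t$ acts on the range of $\Pi$ as a scalar that is at least $\gamma(1-\gamma\epsilon_j)^M\ge\gamma/2$. Moreover,
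$$\mathbb E[\Pi\zeta_t\mid x_t]=\langle x_t,w^*-m_{t-1}\rangle\,\Pi x_t .$$
Class $j$ has probability $p/L$, and $\|\Pi x\|^2=1-2^{-j}\ge1/2$ on it. By (5) and Jensen's inequality, $\mathbb E\|\Pi\zeta_t\|^2\ge1/(80L)$.

For large $N$ there are at least $T_0/(4\gamma)$ such values of $t$. So (4) gives
$$\mathrm{Risk}(\bar w)\ge\frac{T_0}{4\gamma}\cdot\epsilon_j\cdot\frac{\gamma^2}4\cdot\frac1{80L}\gtrsim\frac{T_0}{L^2M}\gtrsim\frac N{M\log^3N}.\qquad\square$$

## C Proof of Multi-Hot Least Squares

Write $k=k(N)$ and $S=\{i:d_i\ge2\}$. Call coordinate $i$ *heavy* if $\pi_i\ge1/N$ and *light* otherwise. There are at most $k$ heavy coordinates, and $\sum_{i\text{ light}}\pi_i^2\le k/N^2$.

### C.1 Proof of Theorem 5.1

View the input $e_i+e_j$ as an edge $\{i,j\}$ with probability $p_{ij}$. The sample is a multigraph with degrees $d_i$. Vectors in $\mathrm{row}(X)$ vanish at unseen vertices.

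**Lemma C.1.** *If $v\in\mathrm{row}(X)$ and the component of $i$ in the sample graph has diameter at most $L$, where $L\ge1$, then $v_i^2\le3L\|Xv\|^2$.*

*Proof.* Let $\rho(j)$ be the distance from $i$ to a vertex $j$ of its component. An alternating sum along a shortest path gives $|v_i-(-1)^{\rho(j)}v_j|\le\sqrt L\|Xv\|$.

If the component is bipartite, the vector with entries $(-1)^{\rho(j)}$ on it lies in $\ker X$. The numbers $(-1)^{\rho(j)}v_j$ then average to zero, so $|v_i|\le\sqrt L\|Xv\|$. Otherwise some sampled edge $\{j,j'\}$ has $\rho(j)=\rho(j')$. Since $|v_j+v_{j'}|\le\|Xv\|$, we get $2|v_i|\le(2\sqrt L+1)\|Xv\|$. $\square$

**Lemma C.2 (Poincaré inequality for the sample graph).** *There is a random variable $\Gamma\ge0$ with $\mathbb E\Gamma\lesssim(1+k)^2$ such that*
$$\|v\|^2\le16N\|v\|_H^2+\Gamma\|Xv\|^2\qquad\text{for all }v\in\mathrm{row}(X).$$

*Proof.* For a heavy vertex $h$, let $Y_h$ count the sampled edges from $h$ to light vertices. Define
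$$U_h=\sum_{\ell\text{ light}}p_{h\ell}\mathbf 1\{d_\ell=0\},\qquad\Delta_h=Y_h-8NU_h,$$
$$Z=\sum_{h\text{ heavy}}\max\{\Delta_h,0\},\qquad W=\sum_{i\text{ light}}d_i(d_i-1).$$

*Step 1: the inequality.* Let $\ell$ have degree one, with neighbor $h$. If $d_h=1$, then $v_\ell=v_h$, so $v_\ell^2+v_h^2=(v_\ell+v_h)^2/2$. If $h\in S$, we use $v_\ell^2\le2(v_\ell+v_h)^2+2v_h^2$. Writing $m_h$ for the number of degree-one neighbors of $h$, we obtain
$$\|v\|^2\le2\|Xv\|^2+\sum_{h\in S}(1+2m_h)v_h^2 .$$

Among the pairs $(h,\ell)$ counted by $\sum_{h\in S}m_h$, at most $W$ have $h$ light and at most $k$ have $\ell$ heavy. For a heavy $h$, at most $Y_h\le8NU_h+\max\{\Delta_h,0\}$ pairs have $\ell$ light. An edge from $h$ to an unseen vertex $\ell$ contributes $p_{h\ell}v_h^2$ to $\|v\|_H^2$, so $\sum_{h\text{ heavy}}U_hv_h^2\le\|v\|_H^2$. Since $|S|\le k+W$,
$$\|v\|^2\le2\|Xv\|^2+16N\|v\|_H^2+(3k+3W+2Z)\|v\|_\infty^2 .$$
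Interior vertices of a path lie in $S$, so every component has diameter at most $|S|+1$. By Lemma C.1, the claimed inequality holds with
$$\Gamma=2+3(1+k+W)(3k+3W+2Z).$$

*Step 2: the mean of $Z$.* Fix a heavy $h$ and let $q=\sum_{\ell\text{ light}}p_{h\ell}$. We may assume $q>0$, since otherwise $\Delta_h=0$. A light vertex is unseen with probability at least $(1-1/N)^N\ge1/4$. Since $Y_h\sim\mathrm{Bin}(N,q)$, we get $\mathbb E\Delta_h\le-Nq$.

For distinct $\ell,\ell'$, the indicators of being unseen have covariance
$$(1-\pi_\ell-\pi_{\ell'}+p_{\ell\ell'})^N-(1-\pi_\ell)^N(1-\pi_{\ell'})^N\le Np_{\ell\ell'} .$$
For light $\ell$ we have $p_{h\ell}\le1/N$ and $\sum_{\ell'}p_{\ell\ell'}\le1/N$. Summing over light vertices,
$$\mathrm{Var}(U_h)\le\sum_\ell p_{h\ell}^2+N\sum_{\ell\ne\ell'}p_{h\ell}p_{h\ell'}p_{\ell\ell'}\le2q/N .$$
Thus $\mathrm{Var}(\Delta_h)\le2Nq+128N^2\cdot2q/N=258Nq$. The inequality $\max\{z-a,0\}\le z^2/(4a)$, with $z=\Delta_h-\mathbb E\Delta_h$ and $a=Nq$, gives $\mathbb E\max\{\Delta_h,0\}\le65$. Hence $\mathbb EZ\le65k$.

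*Step 3: products.* Write $W=\sum_{a\ne b}g(x_a,x_b)$, where $g(x,x')\le2$ counts the light vertices shared by $x$ and $x'$. We have $\mathbb Eg(x_a,x_b)\le k/N^2$ and $\mathbb E[g(x_a,x_b)\mid x_a]\le2/N$. Therefore $\mathbb EW\le k$ and
$$\mathbb E[W\mid x_a,x_b]\le k+4(N-2)\cdot\tfrac2N+4\le k+12 .$$
Replacing one sample changes $Y_h$ by at most $1$ and $NU_h$ by at most $2$, so it changes $\Delta_h$ by at most $17$. Hence $\mathbb E[Z\mid x_a,x_b]\le(65+34)k$.

Multiplying these two conditional bounds by $g(x_a,x_b)$ and summing gives $\mathbb EW^2\le k(k+12)$ and $\mathbb E[WZ]\le99k^2$. So $\mathbb E\Gamma\lesssim(1+k)^2$. $\square$

*Proof of Theorem 5.1.* By Lemma 6.1 we may assume $N\delta\ge1/12$, and it suffices to show $\chi\lesssim(N\delta)^2$. By (1) we may assume $\lambda\le1$, and then $k\lesssim N\delta$.

For a unit vector $z$, the vector $v=A_\lambda z$ lies in $\mathrm{row}(X)$ and satisfies $\|Xv\|\le1$ and $\|v\|_H\le\|H^{1/2}A_\lambda\|_F$. Lemmas C.2 and A.1(a) now give
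$$\mathbb E\|A_\lambda\|^2\le16N\delta+\mathbb E\Gamma\lesssim(N\delta)^2.\qquad\square$$

### C.2 A padding lemma

A *core* is a finite set of inputs with $s\ge2$ categorical features and probabilities $p_x$ of total mass at most $1/4$, together with a vector $w^*$ on their coordinates. Suppose $H_0=\sum_xp_xxx^\top$ has a unit eigenvector $\varphi$ with eigenvalue $\mu>0$. Put
$$E=\mu\langle\varphi,w^*\rangle^2,\qquad J=\min\Big\{\frac1\mu,\ \frac\delta{N\mu^2}\Big\}.$$
We *pad* the core by adding $\lfloor J\rfloor$ inputs of probability $\mu/s$ each, of total mass at most $1/2$. One further input carries the remaining probability. Each added input uses its own new level of every feature, and $w^*$ is zero on the new coordinates.

**Lemma C.3.** *On the padded instance, the added inputs contribute at most $\delta/4+2/N$ to the risk (2). Every spectral one-pass method has risk at least $\frac12\min\{E,J/M\}$.*

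*Proof.* The design is block diagonal, so (2) splits over the blocks, and the added blocks have no bias. An added input has $\mathrm{lev}(x)\le\mathbf 1\{n_x\ge1\}$. So the first $\lfloor J\rfloor$ contribute at most $JN\mu^2/s^2\le\delta/4$. By (3), the last contributes at most $2/N$.

Now fix a spectral one-pass method. Its output has the form $A\mathbf y$. With the functions $f_{t,j}$ held fixed, every value of the true parameter satisfies
$$\mathbb Ew_t=\sum_{j\le t}f_{t,j}(H)H(w^*-\mathbb Ew_{j-1}).$$
By induction, $Q=f(H)$ for some real function $f$. The eigenvalue $\mu$ of $H$ has multiplicity at least $\lfloor J\rfloor+1\ge J$. So Lemma A.1 gives
$$\mathrm{Risk}\ge(1-f(\mu))^2E+f(\mu)^2J/M\ge\tfrac12\min\{E,J/M\}.\qquad\square$$

In both constructions below, $n$ is the largest even integer not exceeding $N\delta/120$. Then $np\le1/20$, and $n\ge4$ for large $N$.

### C.3 Proof of Theorem 5.2

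**The core.** Take a cycle on $n$ vertices whose edges have probability $p$. Let $\phi$ be the unit vector with $\phi_i\propto(-1)^i\cos(2\pi i/n)$. It is an eigenvector of $p\sum_i(e_i+e_{i+1})(e_i+e_{i+1})^\top$ with eigenvalue
$$\theta=4p\sin^2(\pi/n)\in[16p/n^2,\ 4\pi^2p/n^2].$$
Let $m=\lfloor(60K\delta)^{-1/2}\rfloor$, which is at least $1$ for large $N$. Attach $m$ new leaves to each cycle vertex by edges of probability $\theta/m$. The graph is bipartite, so it describes two categorical features. Its mass is $n(p+\theta)\le5np\le1/4$. Set $w^*=\phi/\sqrt{2\theta}$, extended by zero to the leaves.

Let $\psi$ be the unit vector equal to $\phi_i/\sqrt m$ on the leaves of vertex $i$. The span of $\phi$ and $\psi$ is invariant under $H_0$, which acts on it as
$$\theta\begin{pmatrix}2&m^{-1/2}\\ m^{-1/2}&m^{-1}\end{pmatrix}.$$
In particular, $R=1$. The matrix in parentheses has determinant $1/m$ and larger eigenvalue in $[2,3]$. Its smaller eigenvalue $\nu$ therefore lies in $[\frac1{3m},\frac1{2m}]$. The corresponding unit eigenvector $\varphi$ satisfies
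$$\langle\varphi,\phi\rangle^2=\frac1{1+m(2-\nu)^2}\ge\frac1{5m}.$$
We pad the core using this eigenvector and $\mu=\theta\nu$. Then
$$E\ge\frac1{30m^2}\ge2K\delta,\qquad\mu\lesssim\frac{\sqrt K\log N}{N^3\delta^{3/2}} .$$

**One-pass methods.** By Lemma C.3, the risk is at least $K\delta$ whenever
$$M\le\frac J{2K\delta}=\frac1{2K}\min\Big\{\frac1{\mu\delta},\ \frac1{N\mu^2}\Big\}.$$
The bound on $\mu$ shows that this contains the range stated in the theorem.

**Ridge regression.** If all cycle edges are sampled, then $w^*\in\mathrm{row}(X)$. So the first term of (2) is at most $nN^{-6}\|H\|\|w^*\|^2\le nN^{-6}/\theta\lesssim N^{-2}$.

Every sampled component of the core has diameter at most $n+1$. By Lemma C.1, every core edge has $\mathrm{lev}(x)\le12(n+1)$. The leaf edges thus contribute at most $12(n+1)n\theta\lesssim p$. By (3), the cycle edges contribute at most $2n/N+12(n+1)N^{-6}$. With the padding, the total is at most
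$$\delta/60+\delta/4+O(\log N/N).$$
This is at most $\delta$ when the constant $C$ in the theorem is large. $\square$

### C.4 Proof of Theorem 5.3

As before, we may assume $N\delta\ge1/12$, $\lambda\le1$ and $k\lesssim N\delta$.

**A bound on $\|X^+\|$.** Let $z$ be in the range of $X$. Among the rows supported in $S$, choose a maximal independent set, forming a matrix $B$ with $r\le|S|$ rows. If $r\ge1$, then $BB^\top$ is a positive definite integer matrix of trace $sr$, so its determinant is at least $1$. By the AM–GM inequality, its $r-1$ largest eigenvalues have product at most $es^{r-1}$. Its smallest eigenvalue is therefore at least $1/(es^{r-1})$.

Hence some $u$ supported in $S$, with $\|u\|^2\le es^{|S|}\|z\|^2$, fits $z$ on all rows supported in $S$. If $r=0$, take $u=0$. Every other row $x_a$ contains a coordinate that no other row contains. Give one such coordinate the value $z_a-\langle x_a,u\rangle$. This produces a preimage of $z$ with squared norm at most $(1+2sN)\|u\|^2+2\|z\|^2$. Therefore $\|X^+\|^2\lesssim Ns^{|S|}$.

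**An exponential moment of $|S|$.** Let $I_t$ indicate that $x_t$ contains a light coordinate seen earlier. Then $|S|\le k+s\sum_tI_t$. Put $g(x)=\sum_{i\text{ light}}\pi_i\,x[i]$ and $G_t=\sum_{a<t}g(x_a)$. Given the past, $I_t=1$ has probability at most $G_t$.

Let $\vartheta=s\log s$ and $\kappa=e^{2\vartheta}-1$. Iterated conditioning gives $\mathbb E\exp\sum_t(2\vartheta I_t-\kappa G_t)\le1$. By Cauchy–Schwarz,
$$\mathbb Ee^{\vartheta\sum_tI_t}\le\big(\mathbb Ee^{\kappa\sum_tG_t}\big)^{1/2}\le\big(\mathbb Ee^{\kappa Ng(x)}\big)^{N/2}\le(1+e^{\kappa s}k/N)^{N/2}.$$
The last step uses convexity, $0\le Ng(x)\le s$ and $\mathbb E[Ng(x)]\le k/N$.

Thus $\mathbb Es^{|S|}\le e^{Ck}$ and $\chi\lesssim Ne^{CN\delta}$. Since $\delta^{-3/2}\lesssim N^{3/2}$, Lemma 6.1 completes the proof. $\square$

### C.5 Proof of Theorem 5.4

An arbitrary ill-conditioned design would not suffice here. The vector $w^*$ is exponentially large, so a single missing row could ruin the expected risk of ridge regression. Part (b) below rules this out.

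**Lemma C.4.** *For $n\ge4$ and $s\ge3$, there is a matrix $G$ whose $4n$ rows are inputs with $s$ categorical features, with at most four ones in each column, such that:*

*(a) the rows are linearly independent, and the smallest nonzero singular value of $G$ is $O(2^{-n})$;*

*(b) every matrix $G'$ formed from a proper subset of the rows has $\|G'^+\|^2\lesssim n^3$.*

*Proof.* It suffices to treat $s=3$. Repeating the third feature $s-3$ more times multiplies $\|G^\top a\|$ by a factor in $[1,\sqrt s]$, for every $a$.

Index the rows by $(j,\alpha,\beta)\in[n]\times\{0,1\}^2$. The first feature takes the level $(j,\alpha)$ and the second takes the level $(j,\beta)$. For each $j$, label the two rows with $\alpha=\beta$ by $j^+$ and the other two by $j^-$. The levels of the third feature are the following groups of rows:
$$\{j^+,j^+,(j-1)^-,(j-2)^-\}\quad(3\le j\le n),$$
$$\{1^+,2^+,(n-1)^-\},\qquad\{1^+,2^+,n^-\},\qquad\{1^-,n^-\}.$$
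Each label occurs exactly twice in this list, so we can assign each row to exactly one group. For $a\in\mathbb R^{4n}$, the entries of $G^\top a$ are the sums of $a$ over the levels.

(a) The sums over the first two features vanish exactly when $a$ equals $\pm t_j$ on the rows $j^\pm$, for some $t\in\mathbb R^n$. The remaining sums are then
$$2t_j-t_{j-1}-t_{j-2}\quad(3\le j\le n),\qquad t_1+t_2-t_{n-1},\qquad t_1+t_2-t_n,\qquad-t_1-t_n.\tag{6}$$
If these vanish, then $t_{n-1}=t_n$. The recursion makes all $t_j$ equal, and the last expression makes them zero. So the rows are independent.

Now put $\rho=-1/2$ and take $t_j=-1+2\rho^{j-1}$. The recursion holds exactly, $t_1=1$ and $t_2=-2$. The last three expressions in (6) are $O(2^{-n})$, while $\|a\|\ge1$. This gives the singular value bound.

(b) It suffices to show that $\|a\|\lesssim n^{3/2}\|G^\top a\|$ whenever $a$ has a zero entry. Let $\eta=\|G^\top a\|$ and $t_j=a_{(j,0,0)}$. By the first two features, $a$ is within $2\eta$ of $\pm t_j$ on the rows $j^\pm$. So all expressions in (6) are $O(\eta)$, and $t_{j_0}=O(\eta)$ for some $j_0$.

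The recursion reads $t_j-t_{j-1}=\rho\,(t_{j-1}-t_{j-2})+O(\eta)$. Hence there are numbers $b_0,b_1$ with $t_j=b_0+b_1\rho^{j-1}+O(n\eta)$ for all $j$. Using $t_1+t_n=O(\eta)$ to eliminate $b_0$ gives
$$t_j=b_1\big(\rho^{j-1}-\tfrac12-\tfrac12\rho^{n-1}\big)+O(n\eta).$$
Since $|\rho^{j-1}-\frac12|\ge\frac14$ and $n\ge4$, the bracket has modulus between $1/8$ and $2$ for every $j$. Taking $j=j_0$ gives $b_1=O(n\eta)$. Every entry of $a$ is therefore $O(n\eta)$. $\square$

*Proof of Theorem 5.4.* Give each row of $G$ probability $p$, so that the total mass is $4np\le1/4$. Let $\mu\lesssim4^{-n}$ be the smallest nonzero eigenvalue of $H_0=pG^\top G$, with unit eigenvector $\varphi$. Set $w^*=\varphi/\sqrt\mu$ and pad this core. Then $E=R^2=1$.

**One-pass methods.** For large $C$ and $N$, we have $1/\mu\ge2^n\ge N^2$. Since $\delta/N\ge N^{-2}$, it follows that $J\ge2^n\ge e^{cN\delta}$. Lemma C.3 gives risk at least $1/2$ for all $M\le e^{cN\delta}$.

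**Ridge regression.** On the event that every row of $G$ is sampled, $w^*\in\mathrm{row}(X)$. By (3), the core contributes at most $8n/N\le\delta/15$ to (2) on this event.

The complementary event has probability at most $4nN^{-6}$. On it, the core block $X_0$ of the sample consists of the rows of some proper submatrix $G'$, with repetitions. Lemma C.4(b) gives $\|X_0^+\|^2\le\|G'^+\|^2\lesssim n^3$ and
$$\|X_0^+X_0w^*\|^2=\|G'^+G'w^*\|^2\lesssim n^3\|Gw^*\|^2=n^3/p .$$
Each row of $G$ has $s$ ones and each column at most four, so $\|H_0\|\le4sp$. On this event, both terms of (2) on the core are therefore $O(n^3)$. Their contribution to the expectation is $O(n^4N^{-6})=O(N^{-2})$.

With the padding, the ridge risk is at most $\delta/15+\delta/4+O(1/N)\le\delta$. $\square$
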